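\documentclass[12pt]{article}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}{\mathsf{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\supp}{supp}

\title{Phase transitions at positive temperature\\ in entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
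\maketitle

\begin{abstract}
For a bounded cost, the value of the entropic optimal transport problem is analytic in the regularisation parameter. We determine how much of this regularity survives for noncompact marginals. For the quadratic cost on \(\R^d\) and marginals with finite \(p\)-th moments, \(p\ge2\), the value is of class \(\cC^r\) for every \(r<2+p/d\). This exponent is optimal in every dimension \(d\ge2\): for a generic pair of marginals, no higher regularity holds on any interval of temperatures. The line is exceptional, since the value is then always infinitely differentiable. Even there, it can be nowhere analytic, with one marginal compactly supported and the other having arbitrarily light tails.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

We study the dependence of entropic optimal transport (EOT) on the temperature. Consider Borel probability measures \(\mu,\nu\) on Polish spaces \(X,Y\), their set of couplings \(\Pi(\mu,\nu)\), and a continuous cost \(C\ge0\). Throughout, some coupling is supposed to have finite cost and finite relative entropy with respect to \(\mu\otimes\nu\). The free energy at temperature \(\varepsilon>0\) is
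\[
V(\varepsilon):=\min_{P\in\Pi(\mu,\nu)}\int C\,dP+\varepsilon\,\KL(P\|\mu\otimes\nu).
\]
A \emph{phase transition} is a point of \((0,\infty)\) at which \(V\) is not analytic. Carlier, Pegon, and Tamanini proved that there is none if both marginals are compactly supported, or if \(C\) is bounded \cite[Thm.~2.1, Rem.~2.3]{CPT}.

Gw\'o\'zd\'z \cite{G} showed that noncompactness can destroy the large-deviation principle as \(\varepsilon\downarrow0\). The model in that paper is a sequence of blocks. In block \(n\), a point has about \(e^{\kappa n}\) alternative partners, each at cost \(b\). Multiplicity therefore overtakes cost near the temperature \(b/(\kappa n)\), where the block ``melts'' abruptly. These temperatures tend to zero. What happens if they accumulate at a positive value? A small change to the model gives a first answer.

\begin{proposition}[A transition in the block model]\label{prop:block}
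Keep the space, the marginals, and the costs between different blocks from \cite[\S3.1]{G}, and give every off-diagonal pair in block \(n\), which has \(m_n+1\) points, the cost \(\log m_n\). Then \(V\) is not twice differentiable at \(\varepsilon=1\).
\end{proposition}

This cost is made for the purpose. Our main question is whether EOT has phase transitions for the quadratic cost, and of what order. In the next three theorems,
\[
X=Y=\R^d,\qquad C(x,y)=\tfrac12|x-y|^2 .
\]
We write \(\cP_p(\R^d)\) for the measures with finite \(p\)-th moment, equipped with the Wasserstein distance \(W_p\). A function is of class \(\cC^r\) if it has \(\lfloor r\rfloor\) continuous derivatives and, for noninteger \(r\), the last one is locally H\"older with exponent \(r-\lfloor r\rfloor\).

\begin{theorem}[Moments and smoothness]\label{thm:smooth}
Let \(p\ge2\) and \(\mu,\nu\in\cP_p(\R^d)\).
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
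\item \(V\) is of class \(\cC^r\) on \((0,\infty)\) for every \(r<2+p/d\).
\item If \(d=1\), then \(V\) is of class \(\cC^\infty\) on \((0,\infty)\).
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
Let \(d\ge2\) and \(p\ge2\). For all \((\mu,\nu)\) in a dense \(G_\delta\) subset of \(\cP_p(\R^d)^2\), there is no \(r>2+p/d\) and no nonempty open interval on which \(V\) is of class \(\cC^r\).
\end{theorem}

\begin{theorem}[No tail condition gives analyticity]\label{thm:analytic}
Let \(d=1\) and \(\omega:\N\to[1,\infty)\) be arbitrary. There exist \(\mu\in\cP(\N)\) with \(\int\omega\,d\mu<\infty\) and \(\nu\in\cP([0,1])\) such that \(V\) is of class \(\cC^\infty\) but analytic at no point of \((0,\infty)\).
\end{theorem}

Thus quadratic EOT never has a transition of first or second order. For \(d\ge2\) and an integer \(m\ge3\), the free energy has \(m\) continuous derivatives when \(p>d(m-2)\), and generically does not when \(p<d(m-2)\). We do not settle the endpoint \(r=2+p/d\). If all moments are finite, only transitions of infinite order remain, and these do occur. The proof also limits the multiplicity mechanism for arbitrary costs.

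\begin{corollary}[Atomic marginals]\label{cor:atomic}
Let \(X,Y,C\) be general. If \(\mu\) is purely atomic and \(\sum_x\mu(\{x\})^\alpha<\infty\) for some \(\alpha\in(0,1)\), then \(V\) is of class \(\cC^r\) for every \(r<1+1/\alpha\).
\end{corollary}

\subsection{Idea of the proofs}
The derivatives of \(V\) are built from the projection onto additive functions \(f(x)+g(y)\) in \(L^2\) of the minimiser. The usual way to control it is a spectral gap, which is unavailable here. We use instead that the minimiser is comparable to a mixture of product measures, with about \(R^d\) components in a ball of radius \(R\). An additive function can be truncated around the medians of the components, and this bounds the projection with no reference to the size of the cost.

The counterexample threads a cycle of length \(k\approx R^d\) through such a ball. The mass that can circulate along the cycle is limited by a single edge. When this edge empties, the second derivative of \(V\) jumps, within a temperature window of width about \(1/k\). The moment condition allows the cycle a mass of about \(R^{-p}\approx k^{-p/d}\), which explains the exponent. On the line, total positivity makes long cycles harmless.

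Section~\ref{sec:mixtures} contains the truncation argument. Sections~\ref{sec:smooth} and~\ref{sec:line} prove the two parts of Theorem~\ref{thm:smooth}, and Section~\ref{sec:examples} constructs the transitions. Standard facts on the Schr\"odinger problem are collected in Appendix~\ref{app:facts}.

\subsection{Related works}
The closest positive result is the analyticity theorem of \cite{CPT}, which adapts the implicit function argument of Carlier and Laborde \cite{CL}. Earlier, Conforti and Tamanini proved that the entropic cost is \(\cC^1\) and almost everywhere twice differentiable, for bounded compactly supported densities on manifolds \cite[Thm.~1.1]{CT}. We know of no earlier higher-order result under moment assumptions alone, and of no earlier example of a transition at positive temperature. The limit \(\varepsilon\downarrow0\) is a separate matter; see \cite{BGN,CGN} for its asymptotics and \cite{G,G2} for its pathologies.

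Several ingredients are borrowed. Our mixture is a lattice version of the conditional independence of the endpoints of a Schr\"odinger bridge given its midpoint \cite{Leonard}. The additive projection is the transfer-current operator of an electrical network. Kirchhoff's spanning-tree formula bounds it on \(L^\infty\) by the number of vertices \cite[Ch.~4]{LP}, and Corollary~\ref{cor:projection} replaces vertices by product components. Subsection~\ref{subsec:expansion} uses the idea of Wigner's \(2n+1\) rule. Section~\ref{sec:line} combines the exchange argument of \cite[Lem.~3.1]{BGN} with Widman's hole-filling technique. The singularities in Theorem~\ref{thm:analytic} come from rare configurations with complex zeros near the real axis, like those of Griffiths \cite{Griffiths}.

\section{Product mixtures and additive functions}\label{sec:mixtures}

We work with the inverse temperature \(\theta=1/\varepsilon\) and the concave function \(\Psi(\theta):=\theta V(1/\theta)\), which has the same regularity as \(V\). The minimiser is denoted by \(P^\theta\). Let \(\Delta^m_\delta\) be the \(m\)-th forward difference with step \(\delta\). For noninteger \(r\) and \(m=\lceil r\rceil\), a continuous function on an open interval is of class \(\cC^r\) if and only if, locally uniformly,
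\begin{equation}\label{eq:differences}
|\Delta^m_\delta\Psi(\theta)|=O(\delta^r);
\end{equation}
see \cite[Chs.~2 and~6]{DL}. Uniform bounds of this form pass to pointwise limits. It will therefore suffice to prove uniform estimates for finitely supported marginals.

\subsection{The finite problem}
Let \(X,Y\) be finite and let \(\mu,\nu\) have full support. Write \(\cA\) for the space of additive functions \(v(x)-w(y)\), and \(\pr_P\) for the orthogonal projection onto \(\cA\) in \(L^2(P)\). Fix \(\theta\), and set
\[
P:=P^\theta,\qquad \pr:=\pr_P,\qquad u^\theta:=\log\frac{dP^\theta}{d(\mu\otimes\nu)},\qquad F_0:=\frac{u^\theta}{\theta}\in -C+\cA .
\]
Norms are taken with respect to \(P\). For a convex function \(\chi\), define
\[
E_\chi(s):=\min_{W\in sF_0+\cA}\int\chi(W)\,dP .
\]
With \(\chi_0(t):=e^t-1-t\), the dual formula \eqref{eq:dual} becomes
\begin{equation}\label{eq:variational}
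\Psi(\theta+s)=\Psi(\theta)+s\int C\,dP-E_{\chi_0}(s),
\end{equation}
and the minimum is attained at \(W_s:=u^{\theta+s}-u^\theta\). By Lemma~\ref{lem:holomorphic}, we may expand
\[
W_s=\sum_{j\ge1}s^ju_j,\qquad e^{W_s}=1+\sum_{j\ge1}s^jb_j .
\]
Here \(b_j-u_j\) is a universal polynomial in \(u_1,\dots,u_{j-1}\), homogeneous of degree \(j\) when \(u_i\) has weight \(i\). The marginals do not depend on \(s\), so \(b_j\perp\cA\). Moreover, \(u_1\in F_0+\cA\) and \(u_j\in\cA\) for \(j\ge2\). Hence
\begin{equation}\label{eq:recursion}
u_1=F_0-\pr F_0,\qquad u_j=-\pr(b_j-u_j)\quad(j\ge2).
\end{equation}
In terms of \(h_k:=(k+1)u_{k+1}\), the relation \(e^{W_s}\partial_sW_s\perp\cA\) gives
\begin{equation}\label{eq:h}
h_k=-\pr\sum_{i=1}^kb_ih_{k-i}\qquad(k\ge1).
\end{equation}

\subsection{Mixtures of product measures}

\begin{definition}[Product mixture]
Let \(K\ge1\) and \(\rho>0\). A finite measure \(P\) on \(X\times Y\) is a \emph{\((K,\rho)\)-mixture} if there are probability measures \(\alpha_n,\gamma_n\) and weights \(q_n\ge0\) such that \(Q:=\sum_{n\ge1}q_n\,\alpha_n\otimes\gamma_n\) satisfies
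\[
K^{-1}Q\le P\le KQ,\qquad \eta_N:=\sum_{n>N}q_n\le KN^{-\rho}\quad(N\ge1).
\]
\end{definition}

From now on, \(\theta\) ranges over a compact interval \(J\subset(0,\infty)\). The constants in \(\lesssim\) and \(O(\cdot)\) may depend on \(J\), \(K\), \(\rho\), and the exponents involved, but not otherwise on the finite problem.

\begin{lemma}[Quadratic minimisers are mixtures]\label{lem:mixture}
For the quadratic cost on \(\R^d\), \(P^\theta\) is a \((K,p/d)\)-mixture, where \(K\) depends only on \(J,d,p\), and a bound on the \(p\)-th moments of \(\mu,\nu\).
\end{lemma}
\begin{proof}
For \(z\in\mathbb Z^d\), put \(Q_z:=e^{-\theta|x+y-z|^2/2}P^\theta\). Since \(|x-y|^2+|x+y-z|^2\) is additive, \(Q_z\) is a product measure. The function \(\sum_ze^{-\theta|\cdot-z|^2/2}\) is bounded above and away from zero. The masses \(q_z\) of the \(Q_z\) satisfy \(\sum_z|z|^pq_z\lesssim1+\int|x+y|^p\,dP^\theta\). Enumerate \(\mathbb Z^d\) by increasing norm and apply Markov's inequality.
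\end{proof}

\begin{lemma}[Exponential tails]\label{lem:tails}
If \(P=P^\theta\) is a \((K,\rho)\)-mixture, then \(\int e^{c|F_0|}\,dP\lesssim1\) for a constant \(c>0\).
\end{lemma}
\begin{proof}
Clearly \(P(u^\theta<-t)\le e^{-t}\). The set \(B:=\{u^\theta>t\}\) satisfies \((\mu\otimes\nu)(B)\le e^{-t}\). Since \(q_n\alpha_n\le K\mu\) and \(q_n\gamma_n\le K\nu\),
\[
q_n(\alpha_n\otimes\gamma_n)(B)\le\min\{q_n,K^2e^{-t}/q_n\}\le Ke^{-t/2}.
\]
Thus \(P(B)\lesssim Ne^{-t/2}+N^{-\rho}\), and we take \(N=\lceil e^{t/4}\rceil\).
\end{proof}

\subsection{Truncation around medians}

\begin{lemma}[Truncation]\label{lem:truncation}
Let \(P\) be a \((K,\rho)\)-mixture, \(G\in\cA\), \(\lambda>0\), and \(N\ge1\). There is a decomposition \(G=G_0+G_1\) with \(G_0,G_1\in\cA\), \(G_0G_1\ge0\), \(|G_0|\le4N\lambda\) everywhere, and
\begin{equation}\label{eq:truncation}
\int_{\{|G|<\lambda\}}|G_1|\,dP\le3K^2\int_{\{|G|\ge\lambda\}}|G_1|\,dP+K\lambda\eta_N .
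\end{equation}
\end{lemma}
\begin{proof}
Write \(G=v(x)-w(y)\). Let \(m_n\) be a median of \(v\) under \(\alpha_n\), and \(m_n'\) a median of \(w\) under \(\gamma_n\). Let \(B\subset\R\) consist of the points at distance at least \(\lambda\) from all \(m_n,m_n'\) with \(n\le N\). Its complement has length at most \(4N\lambda\). We set
\[
G_1(x,y):=\int_{w(y)}^{v(x)}\mathbf 1_B(t)\,dt,\qquad G_0:=G-G_1 .
\]
Only \eqref{eq:truncation} needs proof.

Fix \(n\le N\) and a level \(t\in B\) that is not a value of \(v\) or \(w\). Let \(L_t\) be the event that \(t\) lies between \(v(x)\) and \(w(y)\). We claim that, under \(\alpha_n\otimes\gamma_n\), the event \(L_t\cap\{|G|\ge\lambda\}\) carries at least a quarter of the mass of \(L_t\). If \(m_n'<t<m_n\), it contains \(\{v\ge m_n,\ w\le m_n'\}\), which has probability at least \(1/4\). If both medians are below \(t\), it contains the disjoint events \(\{v>t,\ w\le m_n'\}\) and \(\{w>t,\ v\le m_n\}\). Their total probability is at least half that of \(\{v>t\}\cup\{w>t\}\supset L_t\). The other cases are symmetric.

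Since \(\int_B\mathbf 1_{L_t}\,dt=|G_1|\), integration in \(t\) shows that under \(\alpha_n\otimes\gamma_n\) the integral of \(|G_1|\) over \(\{|G|<\lambda\}\) is at most three times its integral over \(\{|G|\ge\lambda\}\). For \(n>N\), the former integral is at most \(\lambda\). We sum with weights \(q_n\) and compare \(Q\) with \(P\).
\end{proof}

\begin{corollary}[Bounds for the projection]\label{cor:projection}
Let \(P\) be a \((K,\rho)\)-mixture.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For \(2\le r<2+\rho\), there is \(q=q(r,\rho)<\infty\) such that \(\|\pr_PF\|_r\lesssim\|F\|_q\).
\item If \(\eta_N=0\) and \(|F|\le1\), then \(\pr_PF\) has an additive version bounded everywhere by \(32K^2N\).
\end{enumerate}
\end{corollary}
\begin{proof}
Let \(|F|\le1\), \(G:=\pr_PF\), and \(\lambda:=8K^2\). Since \(G-F\perp G_1\), \eqref{eq:truncation} gives
\[
\int|G||G_1|\,dP=\int FG_1\,dP\le\int|G_1|\,dP\le\frac12\int|G||G_1|\,dP+K\lambda\eta_N .
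\]
If \(\eta_N=0\), then \(G=G_0\) almost everywhere, which proves (b). In general,
\[
\int(|G|-32K^2N)_+^2\,dP\le16K^3\eta_N,
\]
so \(P(|G|>64K^2N)\lesssim N^{-2-\rho}\) for all \(N\). Hence \(\pr_P\) maps \(L^\infty\) boundedly to \(L^{r'}\) for every \(r'<2+\rho\). It is also a contraction of \(L^2\), and (a) follows from the Riesz--Thorin theorem.
\end{proof}

\section{Smoothness in arbitrary dimension}\label{sec:smooth}

\begin{proposition}[Uniform expansion]\label{prop:expansion}
Consider a finite problem in which \(P=P^\theta\) is a \((K,\rho)\)-mixture, and let \(2<r<2+\rho\). There is a polynomial \(\Lambda\) of degree at most \(\lfloor r\rfloor\) such that
\[
|\Psi(\theta+s)-\Lambda(s)|\lesssim|s|^r\qquad\text{for }|s|\le s_0,
\]
where \(s_0>0\) depends only on \(J,K,\rho,r\).
\end{proposition}

\subsection{Moments of the Taylor coefficients}
Direct iteration of Corollary~\ref{cor:projection} in \eqref{eq:recursion} loses too much integrability. We avoid this loss by applying the corollary to perturbations of \(P\).

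\begin{lemma}[Coefficient bounds]\label{lem:coefficients}
If \(P=P^\theta\) is a \((K,\rho)\)-mixture and \(2j\le r<2+\rho\), then \(\|u_j\|_{r/j}\lesssim1\).
\end{lemma}
\begin{proof}
For \(j=1\), combine \eqref{eq:recursion}, Lemma~\ref{lem:tails}, and Corollary~\ref{cor:projection}(a). Suppose that the claim holds up to \(j\), and let \(2j+2\le r<2+\rho\). We shall prove
\begin{equation}\label{eq:goal}
P(|h_j|>2t^{j+1})\lesssim t^{-r}(\log t)^{(2j+2)r}\qquad(t\ge2).
\end{equation}
Applied with a slightly larger \(r\), this gives the claim for \(u_{j+1}\).

Set \(\Omega:=\sum_{i\le j}|u_i|^{1/i}\). Then \(\|\Omega\|_r\lesssim1\) and \(|b_i|+|h_{i-1}|\lesssim\Omega^i\) for \(i\le j\). Put \(\bar b_i:=b_i\ind{\Omega\le t}\) for \(i\le j\), and \(\bar b_i:=0\) for \(i>j\). Define \(\bar h_0:=h_0\), and define \(\bar h_k\) for all \(k\ge1\) by \eqref{eq:h} with \(\bar b_i\) in place of \(b_i\). For \(k\le j\),
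\[
h_k-\bar h_k=-\pr\sum_{i=1}^k\Big[(b_i-\bar b_i)h_{k-i}+\bar b_i(h_{k-i}-\bar h_{k-i})\Big].
\]
We have \(\|\Omega^{k+1}\ind{\Omega>t}\|_2\lesssim t^{k+1-r/2}\) and \(|\bar b_i|\lesssim t^i\). By induction on \(k\), it follows that \(\|h_k-\bar h_k\|_2\lesssim t^{k+1-r/2}\). In particular,
\begin{equation}\label{eq:first-half}
P(|h_j-\bar h_j|>t^{j+1})\lesssim t^{-r}.
\end{equation}

Choose a constant \(c>0\) so small that \(a_i:=(c/t)^i\bar b_i\) satisfy \(\sum_i\|a_i\|_\infty\le1/2\), and set \(g_k:=(c/t)^k\bar h_k\). The recursion gives \(\|g_k\|_2\le\|h_0\|_2\lesssim1\) for all \(k\). For real \(|z|\le1/2\), the sums \(a(z):=\sum_iz^ia_i\) and \(H(z):=\sum_kz^kg_k\) satisfy \(H(z)=h_0-\pr(a(z)H(z))\). Thus \(H(z)\in F_0+\cA\) and \((1+a(z))H(z)\perp\cA\), which means that
\[
H(z)=F_0-\pr_{(1+a(z))P}\,F_0 .
\]
The measure \((1+a(z))P\) is a \((2K,\rho)\)-mixture comparable to \(P\). Hence \(\|H(z)\|_r\lesssim1\).

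By the inequalities of Markov and Nikolskii \cite[Ch.~4]{DL}, every polynomial \(S\) of degree at most \(L\) satisfies \(|S^{(j)}(0)|\lesssim L^{2j+2}\int_{-1/2}^{1/2}|S|\,dz\). Applying this pointwise to a partial sum of \(H\), with \(L\ge j\), we get
\[
|g_j|\lesssim L^{2j+2}\Big(\int_{-1/2}^{1/2}|H(z)|\,dz+\sum_{k>L}2^{-k}|g_k|\Big).
\]
The integral is bounded in \(L^r\), and the sum has \(L^2\) norm \(O(2^{-L})\). With \(L:=j+\lceil r\log_2t\rceil\), we obtain
\[
P(|\bar h_j|>t^{j+1})=P(|g_j|>c^jt)\lesssim L^{(2j+2)r}t^{-r}.
\]
Together with \eqref{eq:first-half}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Removing the exponential}
Let \(\chi_1\) be the \(\cC^2\) function that equals \(\chi_0\) on \([-1,1]\) and has constant second derivative on each of the two remaining half-lines. Then \(e^{-1}\le\chi_1''\le e\). Both functions satisfy \(|t|/2-1\le\chi_i(t)\le e^{|t|}\).

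\begin{lemma}[Comparison]\label{lem:comparison}
Under the assumptions of Proposition~\ref{prop:expansion}, \(|E_{\chi_0}(s)-E_{\chi_1}(s)|\lesssim|s|^r\) for small \(s\).
\end{lemma}
\begin{proof}
Let \(\chi\) be either function, and let \(W=sF_0+G\) attain \(E_\chi(s)\). Apply Lemma~\ref{lem:truncation} to \(G\) with
\[
\kappa:=|s|^{r/(2+\rho)},\qquad\lambda:=48K^2\kappa,\qquad N:=\lfloor1/(8\lambda)\rfloor,
\]
so that \(|G_0|\le1/2\). Set \(\bar W:=sF_0+G_0\) and \(D:=\{|sF_0|>\kappa\}\). Since \(\kappa/|s|\) is a negative power of \(|s|\), Lemma~\ref{lem:tails} gives \(\int_De^{|sF_0|}\,dP\lesssim|s|^r\).

By convexity, wherever \(G\ne0\),
\[
\chi(W)-\chi(\bar W)\ge|G_1|\,\frac{\chi(sF_0+G)-\chi(sF_0)}{|G|}.
\]
Off \(D\), the quotient is at least \(-2\kappa+\min\{|G|,\lambda\}/6\), because \(|\chi'(sF_0)|\le2\kappa\) and \(\chi''\ge1/3\) on \([-1,1]\). On \(D\), its numerator is at least \(|G|/2-2e^{|sF_0|}\). As \(\lambda/6-2\kappa\ge6K^2\kappa\), we find that everywhere
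\[
\chi(W)-\chi(\bar W)\ge2\kappa|G_1|\big(3K^2\ind{|G|\ge\lambda}-\ind{|G|<\lambda}\big)-2e^{|sF_0|}\mathbf 1_D .
\]
We integrate and use \eqref{eq:truncation}. Since \(\kappa\lambda\eta_N\lesssim\kappa^{2+\rho}=|s|^r\), this yields
\[
\int\chi(\bar W)\,dP\le E_\chi(s)+O(|s|^r).
\]
Off \(D\), we have \(|\bar W|\le1\), so \(\chi_0(\bar W)=\chi_1(\bar W)\). On \(D\), both are at most \(2e^{|sF_0|}\). Hence \(\bar W\) is also a competitor for the other problem, with value at most \(E_\chi(s)+O(|s|^r)\).
\end{proof}

\subsection{Proof of the smoothness results}\label{subsec:expansion}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let \(n:=\lfloor r/2\rfloor\), and put
\[
T:=\sum_{j\le n}s^ju_j,\qquad\sigma:=\sum_{j\le n}s^jb_j,\qquad\tau:=|s|\sum_{j\le n}|u_j|^{1/j}.
\]
Then \(T\in sF_0+\cA\) and \(\sigma\perp\cA\), while \(\int\tau^r\,dP\lesssim|s|^r\) by Lemma~\ref{lem:coefficients}. At each point of \(X\times Y\), let \(\Gamma(s)\) be the Taylor polynomial of \(s\mapsto\chi_0(T)\) of degree \(\lfloor r\rfloor\). We claim that
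\begin{equation}\label{eq:pointwise}
|\chi_1'(T)-\sigma|^2+|\chi_1(T)-\Gamma(s)|\lesssim\tau^r .
\end{equation}
If \(\tau\le1\), then \(|T|\le1\), and Taylor's formula bounds the two terms by multiples of \(\tau^{2n+2}\) and \(\tau^{\lfloor r\rfloor+1}\). If \(\tau>1\), then \(|\chi_1'(T)|+|\sigma|\lesssim\tau^n\), \(\chi_1(T)\lesssim\tau^{2n}\), and \(|\Gamma(s)|\lesssim\tau^{\lfloor r\rfloor}\). This proves \eqref{eq:pointwise}.

For \(G\in\cA\), uniform convexity and \(\sigma\perp G\) give
\[
\int\big(\chi_1(T+G)-\chi_1(T)\big)\,dP\ge\int\Big((\chi_1'(T)-\sigma)G+\frac{G^2}{2e}\Big)dP\ge-\frac e2\|\chi_1'(T)-\sigma\|_2^2 .
\]
Therefore \(E_{\chi_1}(s)=\int\Gamma(s)\,dP+O(|s|^r)\). Lemma~\ref{lem:comparison} and \eqref{eq:variational} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(i)]
We may take \(r>2\) noninteger. Approximate \(\mu,\nu\) in \(W_p\) by finitely supported measures. By Lemma~\ref{lem:mixture} and Proposition~\ref{prop:expansion}, their free energies satisfy \eqref{eq:differences} uniformly on \(J\), since \(\Delta_\delta^m\) annihilates \(\Lambda\). They converge pointwise to \(\Psi\) by Lemma~\ref{lem:shadow}.
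\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:atomic}]
List the atoms \(x_n\) by decreasing mass. Then \(\mu(\{x_n\})\lesssim n^{-1/\alpha}\), so the tail sums are \(O(N^{-\rho})\) with \(\rho:=1/\alpha-1\). The free energies for the costs \(C\wedge M\) increase to \(\Psi\) as \(M\to\infty\), by weak compactness of \(\Pi(\mu,\nu)\) and lower semicontinuity.

For a bounded cost, move the atoms \(x_n\), \(n>N\), to \(x_1\). Push \(\nu\) forward by a finite-valued Borel map that changes each \(C(x_n,\cdot)\), \(n\le N\), by at most \(1/N\). By Lemma~\ref{lem:shadow}, the free energies of these finite problems converge as \(N\to\infty\). Disintegration with respect to the first marginal shows that all their couplings are \((K,\rho)\)-mixtures, with \(K\) depending only on \(\mu\) and \(\alpha\). We conclude by Proposition~\ref{prop:expansion} and \eqref{eq:differences}.
\end{proof}

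\section{The line}\label{sec:line}

In this section, the cost is quadratic and \(\mu,\nu\) are finitely supported on \(\R\), with second moments at most \(K\). We write \(P=P^\theta\).

\begin{proposition}[The projection on the line]\label{prop:line}
If \(|F|\le1\), then \(\|\pr_PF\|_r\lesssim1\) for every \(r<\infty\).
\end{proposition}

Let \(x(a)\) and \(y(b)\) be the quantile functions of \(\mu\) and \(\nu\). We regard \(P\) as the measure on \((0,1)^2\) with density \(\pi(a,b):=\exp u^\theta(x(a),y(b))\), which has uniform marginals. All functions below are step functions, so the results of Section~\ref{sec:mixtures} still apply. The function \(G:=\pr_PF\) satisfies \(\|G\|_3\lesssim1\), by Lemma~\ref{lem:mixture} and Corollary~\ref{cor:projection}(a). The difference \(G-F\) has zero conditional mean given either coordinate, so it is orthogonal to every additive step function.

For \(z\in[0,1]\), the two sets of pairs that cross \(z\),
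\[
U_z:=\{(a,b):a<z<b\},\qquad U_z':=\{(a,b):b<z<a\},
\]
have equal mass, because the marginals are equal. For \((a,b)\in U_z\) and \((a',b')\in U_z'\),
\begin{equation}\label{eq:exchange}
\pi(a,b)\pi(a',b')=e^{-\theta(x(a')-x(a))(y(b)-y(b'))}\,\pi(a,b')\pi(a',b),
\end{equation}
and the exponential factor is at most one.

\subsection{A decomposition into cells}

\begin{lemma}[Cells]\label{lem:cells}
For every large integer \(S\), there are a nondecreasing sequence \((z_i)_{i\in\mathbb Z}\) in \([0,1]\), eventually equal to \(0\) on the left and \(1\) on the right, and a set \(Z\) with \(P(Z)\lesssim e^{-S}\), such that the cells \(I_i:=(z_i,z_{i+1})\) have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item The set \((I_i\times I_l)\setminus Z\) is empty if \(|i-l|>S^3\). It is always a disjoint union of \(O(S^4)\) rectangles, on each of which \(\pi\) is within a constant factor of a product function.
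\item For \(0<\tau<1/2\), only \(O(\tau^{-1/2})\) cells meet \((\tau,1-\tau)\).
\end{enumerate}
\end{lemma}
\begin{proof}
By Chebyshev's inequality, \(|x|,|y|\le(K/\tau)^{1/2}\) on \([\tau,1-\tau]\). Set \(R:=(Ke^S)^{1/2}\). Consider the curve \(a\mapsto(a,x(a),y(a))\) for \(e^{-S}\le a\le1-e^{-S}\), with its jumps filled in by segments. From one end to the other, mark successive points \((z_i,\xi_i,\upsilon_i)\), \(0\le i\le M\), such that
\[
(\xi_{i+1}-\xi_i)(\upsilon_{i+1}-\upsilon_i)=1,
\]
except that in the last step the product may be smaller. Put \(z_i:=0\) for \(i<0\) and \(z_i:=1\) for \(i>M\). Each full step increases \(\xi+\upsilon\) by at least \(2\). This gives (b) and \(M\lesssim R\).

Suppose that \(A\times B\subset U_{z_k}\), that \(x\le\xi_k-g\) on \(A\), and that \(y\ge\upsilon_k+g'\) on \(B\), where \(g,g'\ge0\). Integrating \eqref{eq:exchange}, we get
\begin{equation}\label{eq:rectangle}
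P(A\times B)^2\le P(A\times B)\,P(U'_{z_k})\le e^{-\theta gg'}.
\end{equation}
The symmetric bound holds below the diagonal.

We first put into \(Z\) all pairs with a coordinate in \(I_{-1}\cup I_M\). Next, let \(0\le i<l<M\) with \(l-i>S^3\). The increments of \(\xi\) in the steps between \(i\) and \(l\) lie in \([1/(2R),2R]\), which meets \(O(S)\) dyadic ranges. Hence \(\gtrsim S^2\) of them lie in the same range. Taking \(k\) in the middle of these steps, we can apply \eqref{eq:rectangle} to \(I_i\times I_l\) with \(gg'\gtrsim S^4\). We put all these products, and their reflections, into \(Z\).

Split each \([\xi_i,\xi_{i+1}]\) dyadically towards its endpoints into \(O(S)\) intervals, each of which is no longer than the larger of \(1/R\) and its distance from the endpoints. Do the same with \([\upsilon_l,\upsilon_{l+1}]\). This splits \(I_i\times I_l\) into \(O(S^2)\) rectangles. By the \emph{area} of a rectangle we mean the product of the two corresponding lengths. If the area exceeds \(S^2\), then \(i\ne l\) and both lengths exceed \(1/R\). The mass is then at most \(e^{-\theta S^2/2}\), by \eqref{eq:rectangle} with \(k=\min\{i,l\}+1\). We put these rectangles into \(Z\) as well. Since \(M^2\lesssim e^S\), the total mass of \(Z\) is \(O(e^{-S})\).

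Each remaining rectangle can be cut into \(S^2\) rectangles of area at most one. On such a rectangle, \(x(a)y(b)\) differs from an additive function by at most one. This proves (a).
\end{proof}

\subsection{A Poincar\'e inequality at each cut}

\begin{lemma}[Crossing pairs]\label{lem:poincare}
Let \(D=v(a)-w(b)\) be additive, \(z:=z_k\), and \(O:=(z_{k-S^3},z_{k+S^3})\). There is a number \(c_z\) such that
\[
\int_{U_z\cup U_z'}\big(|v(a)-c_z|+|w(b)-c_z|\big)^2dP\lesssim\int_{O^2\setminus Z}D^2\,dP+e^{-S/3}\|D\|_3^2 .
\]
\end{lemma}
\begin{proof}
We may assume that \(\Phi:=P(U_z)=P(U_z')\) is positive. On \(U_z\times U_z'\), consider the measure \(\mathbb M:=\Phi^{-1}P\otimes P\), whose marginals are the restrictions of \(P\). The diameter \(\Theta\) of \(\{v(a),w(b),v(a'),w(b')\}\) satisfies
\[
\Theta\le|D(a,b)|+|D(a',b')|+\Theta_0,\qquad\Theta_0:=\min\{|D(a,b')|,|D(a',b)|\}.
\]
For any interval \(O'\), write \(p_t:=P(O'^2\cap\{|D|>t\})\). By \eqref{eq:exchange},
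\[
\mathbb M(O'^4\cap\{\Theta_0>t\})\le\min\{\Phi,\,p_t^2/\Phi\}\le p_t .
\]
Hence \(\int_{O'^4}\Theta^q\,d\mathbb M\lesssim\int_{O'^2}|D|^q\,dP\) for \(q=2,3\). We use this with \(q=2\), \(O'=O\), and with \(q=3\), \(O'=(0,1)\). By Lemma~\ref{lem:cells}(a), the complement of \(O^4\) has \(\mathbb M\)-measure at most \(2P(Z)\). H\"older's inequality, on this complement and on \(O^2\cap Z\), now bounds \(\int\Theta^2\,d\mathbb M\) by a multiple of the right-hand side in the statement.

Let \(c_z\) be the mean of \(v(a')\) under \(P(\cdot\mid U_z')\). Jensen's inequality bounds the integral over \(U_z\) by \(4\int\Theta^2\,d\mathbb M\). For \(U_z'\), we square \(|v(a')-c_z|+|w(b')-c_z|\le2\Theta+2|v(a)-c_z|\) and integrate against \(\mathbb M\).
\end{proof}

\subsection{Proof of smoothness on the line}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Fix a large \(S\) and an index \(i\), and set \(O_k:=(z_{i-kS^3},z_{i+kS^3})\). By Lemma~\ref{lem:cells}(a), the restriction \(\bar P\) of \(P\) to \(O_S^2\setminus Z\) is comparable to a sum of \(O(S^{11})\) product measures. By Corollary~\ref{cor:projection}(b), we can choose \(\bar G:=\pr_{\bar P}F\) with \(|\bar G|\lesssim S^{11}\) everywhere. Write
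\[
D:=G-\bar G=v(a)-w(b),\qquad e_k:=\int_{O_k^2\setminus Z}D^2\,dP .
\]
Then \(\|D\|_3\lesssim S^{11}\) and \(e_S\lesssim S^{22}\).

Let \(1\le k<S\), and let \(z^\pm\) be the endpoints of \(O_k\). Define an additive function \(T\) by replacing both \(v\) and \(w\) with \(c_{z^-}\) to the left of \(O_k\), and with \(c_{z^+}\) to the right. Let \(\mathcal X\) be the set of pairs that cross \(z^-\) or \(z^+\). Then \(T=D\) on \(O_k^2\), and \(T=0\) outside \(O_k^2\cup\mathcal X\). On \(\mathcal X\), \(|T|\) is at most the sum of \(|v(a)-c_z|+|w(b)-c_z|\) over the crossed points \(z\in\{z^-,z^+\}\). Lemma~\ref{lem:poincare} therefore gives
\[
\int_{\mathcal X}T^2\,dP\lesssim e_{k+1}-e_{k-1}+S^{22}e^{-S/3},\qquad\|T\|_2\lesssim S^{11}.
\]
Moreover, \(\mathcal X\setminus Z\subset O_{k+1}^2\setminus O_{k-1}^2\) up to a null set. In particular, \(T\) vanishes on \(Z^c\setminus O_S^2\). The orthogonality relations for \(\bar G\) and \(G\) now yield
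\[
\int_{Z^c}DT\,dP=\int_{Z^c}(G-F)T\,dP=-\int_Z(G-F)T\,dP=O(S^{11}e^{-S/6}).
\]
The left-hand side equals \(e_k+\int_{\mathcal X\setminus Z}DT\,dP\). By the Cauchy--Schwarz inequality,
\[
e_{k-1}\le e_k\lesssim e_{k+1}-e_{k-1}+S^{22}e^{-S/6}.
\]
Thus \(e_{k-1}\le\vartheta e_{k+1}+O(S^{22}e^{-S/6})\) for a constant \(\vartheta<1\). Iteration gives \(e_2\lesssim e^{-cS}\), for a constant \(c\in(0,1/6)\).

Almost every pair outside \(Z\) with \(a\in I_i\) lies in \(O_2^2\). Hence, for a suitable constant \(A\),
\[
P\big(\{a\in I_i,\ |G|>AS^{11}\}\setminus Z\big)\lesssim e^{-cS}.
\]
We sum over the \(O(e^{cS/2})\) cells that meet \((e^{-cS},1-e^{-cS})\) and obtain \(P(|G|>AS^{11})\lesssim e^{-cS/2}\). Since \(S\) is arbitrary, all moments of \(G\) are bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(ii)]
Consider first finitely supported marginals. By Proposition~\ref{prop:line} and the Riesz--Thorin theorem, for every \(r<\infty\) there is \(q<\infty\) with \(\|\pr F\|_r\lesssim\|F\|_q\). Lemma~\ref{lem:tails}, \eqref{eq:recursion}, and H\"older's inequality then give \(\|u_j\|_r\lesssim1\) for all \(j\) and \(r\). The Taylor coefficients of \(E_{\chi_0}(s)=\int\chi_0(W_s)\,dP\) are integrals of universal polynomials in the \(u_j\). By \eqref{eq:variational}, \(|\Psi^{(m)}|\lesssim1\) on \(J\) for every \(m\ge2\). The resulting bounds \eqref{eq:differences} pass to arbitrary \(\mu,\nu\in\cP_2(\R)\) by Lemma~\ref{lem:shadow}.
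\end{proof}

\section{Construction of phase transitions}\label{sec:examples}

In this section, constants may depend on all the data that are held fixed.

\subsection{The block model}
In the model of Proposition~\ref{prop:block}, \(X=Y\) is a disjoint union of blocks \(B_n\) with \(m_n+1\) points, where \(m_n=\max\{2,\lfloor e^{\kappa n}\rfloor\}\) and \(\kappa>0\). The measure \(\mu=\nu\) is uniform on each block, with \(\mu(B_n)=n^{-3}/\zeta(3)\). The cost vanishes on the diagonal and equals \(n^4+l^4\) on \(B_n\times B_l\) for \(n\ne l\). The diagonal coupling has finite entropy, so the problem is well posed.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let \(P:=P^1\), \(t_n:=P(B_n\times B_n)\), and \(Z_n(\theta):=1+m_n^{1-\theta}\). The minimiser is invariant under permutations within blocks. Its Schr\"odinger factorisation (see \cite[App.~B]{G}) then shows that on \(B_n\times B_n\) it equals
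\[
\frac{t_n}{m_n+1}\,\frac{e^{-\theta C(x,y)}}{Z_n(\theta)}\qquad\text{with }\theta=1 .
\]
Changing \(\theta\) in this formula, and leaving \(P\) unchanged between blocks, preserves the marginals. Using this competitor, we obtain
\[
\Psi(\theta)\le\Psi(1)+(\theta-1)\sum_{n\ne l}\int_{B_n\times B_l}C\,dP-\sum_nt_n\log\frac{Z_n(\theta)}{Z_n(1)} .
\]
Adding the cases \(\theta=1\pm s\) gives
\[
2\Psi(1)-\Psi(1+s)-\Psi(1-s)\ge2\sum_nt_n\log\cosh\Big(\frac s2\log m_n\Big).
\]
Since \(\mu(B_n)-t_n\le n^{-4}\int C\,dP\), we have \(t_n\gtrsim n^{-3}\) for large \(n\). The terms with \(n\le1/s\) thus contribute at least a positive multiple of \(s^2\log(1/s)\), for small \(s>0\).
\end{proof}

\subsection{A long cycle}
We return to the quadratic cost.

\begin{lemma}[Cycle estimate]\label{lem:cycle}
Fix \(d\ge2\), \(m\ge2\), and \(\theta_0>0\). For large even \(n\), put
\[
k:=n^d,\qquad L:=(\log k)^2,\qquad\delta:=L/k .
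\]
There is a pair of finitely supported marginals, carried by a ball of diameter \(O(nL)\) in \(\R^d\), whose free energy satisfies \(|\Delta_\delta^m\Psi(\theta_0-\delta)|\gtrsim\delta^2\).
\end{lemma}
\begin{proof}
The grid graph on \(\{1,\dots,n\}^d\) contains a spanning \(n\times n^{d-1}\) grid, and so has a Hamiltonian cycle \((v_i)_{i\in\mathbb Z/k\mathbb Z}\). With \(a:=(\log2)/\theta_0\), set
\[
x_i:=Lv_i,\qquad y_i:=\frac{x_i+x_{i+1}}2+\frac a{L^2}(x_{i+1}-x_i).
\]
Then \(C(x_{i+1},y_i)=c_0\) and \(C(x_i,y_i)=c_0+a\), where \(c_0:=\frac12(L/2-a/L)^2\). We call these \(2k\) pairs \emph{the cycle}. The midpoint of a lattice edge is at distance at least \(\sqrt5/2\) from every lattice point other than its endpoints. Hence all remaining pairs cost at least \(c_0+L^2/4\) for large \(n\). We choose the masses
\[
\mu(\{x_i\})=\nu(\{y_i\}):=\frac{2+\ind{i\ne0}}{3k-1}.
\]
The couplings supported on the cycle are exactly those of the form
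\[
P(x_i,y_i)=\frac{\ind{i\ne0}+t}{3k-1},\qquad P(x_{i+1},y_i)=\frac{2-t}{3k-1},\qquad0\le t\le2 .
\]

Let \(\ell(t):=t\log t\). Up to an affine function of \(\theta\), the objective \(\theta\int C\,dP+\KL(P\|\mu\otimes\nu)\) of such a coupling equals \(k/(3k-1)\) times
\[
\Lambda(\theta,t):=(\theta-\theta_0)at+h(t)+\frac{\ell(t)-\ell(1+t)}k,
\]
where \(h(t):=t\log2+\ell(1+t)+\ell(2-t)-\ell(2)\). We have \(h(0)=h'(0)=0\), \(h''(0)=3/2\), and \(h''\ge4/3\). Also, \(|\ell(t)-\ell(1+t)|\lesssim(t+\delta)\log(1/\delta)\) on \([0,2]\). For \(\theta=\theta_0+\tau\delta\) with \(\tau\in[-1,m]\), and \(t=\delta\xi\), it follows that
\[
\delta^{-2}\Lambda(\theta,t)=a\tau\xi+\delta^{-2}h(\delta\xi)+O\Big(\frac{1+\xi}{\log k}\Big).
\]
The minimising \(t\) is therefore \(O(\delta)\), and
\begin{equation}\label{eq:kink}
\delta^{-2}\min_t\Lambda(\theta,t)\longrightarrow\min_{\xi\ge0}\Big(a\tau\xi+\frac34\xi^2\Big)=-\frac{a^2}3\min\{\tau,0\}^2 .
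\end{equation}

It remains to remove the restriction to the cycle. The minimising \(t\) lies in \((0,2)\), because \(\ell'(0+)=-\infty\). The first-order condition says that the alternating sum of \(\log P+\theta C\) around the cycle vanishes. Hence \(P(x,y)=e^{f(x)+g(y)-\theta C(x,y)}\) on the cycle, for some \(f,g\). For \(i\ne0\),
\[
g(y_i)-g(y_{i-1})=\theta a+\log\frac{1+t}{2-t}=O(\delta),
\]
so the oscillation of \(g\) is \(O(k\delta)=O(L)\). For a pair \((x_i,y_l)\) off the cycle, we deduce
\[
e^{f(x_i)+g(y_l)-\theta C(x_i,y_l)}\le P(x_i,y_{i-1})\,e^{O(L)-\theta L^2/4}.
\]
The sum over all such pairs is \(o(\delta^2)\). By Lemma~\ref{lem:restriction}, the restricted minimum differs from \(\Psi(\theta)\) by \(o(\delta^2)\). Among the nodes \(\tau=-1,0,\dots,m-1\), only the first contributes to the limit \eqref{eq:kink}. Thus \(\delta^{-2}|\Delta^m_\delta\Psi(\theta_0-\delta)|\to a^2/9\).
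\end{proof}

\subsection{Generic transitions of finite order}

\begin{lemma}[Distant blocks]\label{lem:gluing}
Let \((\mu_i,\nu_i)\), \(i=0,1\), be finitely supported pairs with free energies \(\Psi_i\), carried by two balls of diameter \(R\) at distance at least \(2R\). If \(t_0,t_1>0\) and \(t_0+t_1=1\), the free energy of \((\sum_it_i\mu_i,\sum_it_i\nu_i)\) satisfies
\[
\Big|\Psi(\theta)-\sum_it_i\big(\Psi_i(\theta)-\log t_i\big)\Big|\le e^{-\theta R^2}.
\]
\end{lemma}
\begin{proof}
Let \(P_i\) be the two minimisers, and normalise their potentials by \(\int e^{g_i}\,d\nu_i=1\). The system \eqref{eq:system} gives \(0\le f_i\le\theta R^2/2\), and then \(g_i\le\theta R^2/2\). Apply Lemma~\ref{lem:restriction} to \(\sum_it_iP_i\), with \(A:=f_i(x)+g_l(y)-\log t_l\) for \(x\) in ball \(i\) and \(y\) in ball \(l\). Between the balls, \(C\ge2R^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
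Let \(r>2+p/d\) be a noninteger rational, \(m:=\lceil r\rceil\), \(A\in\N\), and let \(J\subset(0,\infty)\) be a nondegenerate compact interval with rational endpoints. Let \(\cE\) be the set of pairs in \(\cP_p(\R^d)^2\) such that
\[
|\Delta_\delta^m\Psi(\theta)|\le A\delta^r\qquad\text{whenever }[\theta,\theta+m\delta]\subset J .
\]
These countably many sets are closed by Lemma~\ref{lem:shadow}. By \eqref{eq:differences}, they contain every pair for which the conclusion fails. By Baire's theorem, it suffices to show that each has empty interior.

Otherwise, \(\cE\) contains a neighbourhood of a finitely supported pair \((\mu_0,\nu_0)\). Choose \(\theta_0\) in the interior of \(J\), and \(\rho\) with \(p/d<\rho<r-2\). Let \((\mu_1,\nu_1)\) be the pair from Lemma~\ref{lem:cycle}, translated by \(O(nL)\) so that Lemma~\ref{lem:gluing} applies with \(R\asymp nL\). Give it the weight \(t_1:=k^{-\rho}\). Since \(t_1R^p\to0\), the combined pair tends to \((\mu_0,\nu_0)\) in \(W_p\), and so eventually belongs to \(\cE\). The two lemmas then yield
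\[
k^{-\rho}\delta^2\lesssim\delta^r+e^{-\theta_0R^2/2}.
\]
This is false for large \(k\), because \(\delta=(\log k)^2/k\) and \(\rho<r-2\).
\end{proof}

\subsection{Transitions of infinite order}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We may assume that \(\omega(x)\ge1+x^2\). Smoothness then follows from Theorem~\ref{thm:smooth}. We replace the cost by \(-xy\), which changes \(\Psi\) by a linear function of \(\theta\). Let \(Y_0:=\{1-1/n:n\ge1\}\), and consider the complete metric space of pairs \((\mu,\nu)\in\cP(\N)\times\cP(Y_0)\) with \(\int\omega\,d\mu<\infty\), with distance
\[
\int\omega\,d|\mu-\mu'|+\int d|\nu-\nu'| .
\]
Finitely supported pairs are dense, and convergence implies convergence in \(W_2\). For rationals \(0<\varrho<\theta_0\) and \(A\in\N\), let \(\cE\) be the set of pairs for which \(\Psi\) extends to a holomorphic function on \(\{|\theta-\theta_0|<\varrho\}\) bounded by \(A\). It is closed by Lemma~\ref{lem:shadow} and Montel's theorem. Again, it suffices to show that its interior is empty.

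Suppose that \(\cE\) contains a neighbourhood of a finitely supported pair \((\mu_0,\nu_0)\). Let \(\bar y:=\max\supp\nu_0\), and choose \(y^*=\bar y+h\in Y_0\) with \(h>0\). For a large integer \(x\), put
\[
\zeta:=e^{-\theta_0hx},\qquad\nu_\zeta:=(1-\zeta)\nu_0+\zeta\delta_{y^*},\qquad\mu_\eta:=(1-\eta)\mu_0+\eta\delta_x .
\]
Then \((\mu_\eta,\nu_\zeta)\in\cE\) for all sufficiently small \(\eta\ge0\). By Lemma~\ref{lem:holomorphic}, the free energy of this pair is jointly holomorphic near \((\theta,\eta)=(\theta_0,0)\). Write it as \(\sum_jc_j(\eta)(\theta-\theta_0)^j\). There are \(\eta_1,B>0\), depending on \(x\), such that
\[
|c_j(\eta)|\le A\varrho^{-j}\quad(0\le\eta\le\eta_1),\qquad|c_j(\eta)|\le B^{j+1}\quad(\eta\in\mathbb C,\ |\eta|\le2\eta_1).
\]
By the second bound, a Taylor polynomial of \(c_j\) of degree \(O(j+1)\) approximates it within \(\varrho^{-j}\) on \([0,\eta_1]\). Markov's polynomial inequality and the first bound then give \(|c_j'(0)|=O((j+1)^2\varrho^{-j})\). Consequently, \(\partial_\eta\Psi|_{\eta=0}\) extends holomorphically to \(\{|\theta-\theta_0|<\varrho\}\).

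Let \(f,g\) be the potentials of \((\mu_0,\nu_\zeta)\), with \(g(\bar y)=0\). Differentiating \eqref{eq:dual} at its maximiser gives, for real \(\theta\) near \(\theta_0\),
\[
\partial_\eta\Psi|_{\eta=0}=-\log Z_x(\theta)-\int f\,d\mu_0,\qquad Z_x(\theta):=\int e^{g(y)+\theta xy}\,\nu_\zeta(dy).
\]
By Lemma~\ref{lem:holomorphic}, the values of \(f\) on \(\supp\mu_0\) and of \(g\) on \(\supp\nu_0\cup\{y^*\}\) are holomorphic in \((\theta,\zeta)\) on a neighbourhood of \((\theta_0,0)\) that does not depend on \(x\). Hence, for large \(x\), \(Z_x\) is the exponential of a holomorphic function on a fixed disc around \(\theta_0\), and has no zeros there.

Now put \(\theta=\theta_0+z/x\) and let \(x\to\infty\). Locally uniformly in \(z\in\mathbb C\),
\[
e^{-\theta x\bar y}Z_x(\theta)\longrightarrow\nu_0(\{\bar y\})+e^{g^*}e^{hz},
\]
where \(g^*\) is the value of \(g(y^*)\) at \((\theta,\zeta)=(\theta_0,0)\). The limit has zeros and is not identically zero. This contradicts Hurwitz's theorem.
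\end{proof}

\appendix
\section{Facts on the Schr\"odinger problem}\label{app:facts}

On finite spaces, the minimiser is \(P^\theta=e^{f(x)+g(y)-\theta C}\mu\otimes\nu\), where the potentials solve
\begin{equation}\label{eq:system}
e^{-f(x)}=\int e^{g(y)-\theta C(x,y)}\,\nu(dy),\qquad e^{-g(y)}=\int e^{f(x)-\theta C(x,y)}\,\mu(dx).
\end{equation}
We impose these equations also at points of zero mass. The solution is unique up to \((f+c,g-c)\), and \(A=f(x)+g(y)\) attains the maximum in
\begin{equation}\label{eq:dual}
\Psi(\theta)=\max_{A\in\cA}\ 1+\int\big(A-e^{A-\theta C}\big)\,d(\mu\otimes\nu);
\end{equation}
see, for example, \cite[\S2]{CPT}.

\begin{lemma}[Holomorphic dependence]\label{lem:holomorphic}
Let \(X,Y\) be finite, let \(\nu(\{\bar y\})>0\), and normalise \(g(\bar y)=0\). Then \(f,g,\Psi\) extend holomorphically in \(\theta\) and the weights of \(\mu,\nu\) to a neighbourhood of the given data, even if some weights vanish.
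\end{lemma}
\begin{proof}
Eliminating \(f\) turns \eqref{eq:system} into a fixed-point equation \(g=\mathcal S(g)\). It is enough to solve it modulo constants, since \(\mathcal S(g)=g+c\) forces \(c=0\) by comparison of total masses. The derivative of \(\mathcal S\) is a stochastic matrix whose column \(\bar y\) is strictly positive. It is therefore a strict contraction for the oscillation norm on \(\R^Y/\R\), and the holomorphic implicit function theorem applies. Finally, \(\Psi=\int f\,d\mu+\int g\,d\nu\).
\end{proof}

\begin{lemma}[Restricted plans]\label{lem:restriction}
On finite spaces, suppose that a coupling has the form \(P=\mathbf 1_Se^{A-\theta C}\mu\otimes\nu\), with \(A\in\cA\) and \(S\subset X\times Y\). Then
\[
0\le\theta\int C\,dP+\KL(P\|\mu\otimes\nu)-\Psi(\theta)\le\int_{S^c}e^{A-\theta C}\,d(\mu\otimes\nu).
\]
\end{lemma}
\begin{proof}
The objective of \(P\) equals \(\int A\,dP=\int A\,d(\mu\otimes\nu)\). Use \(A\) in \eqref{eq:dual}.
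\end{proof}

The last lemma is the shadow construction of Eckstein and Nutz \cite{EN}.

\begin{lemma}[Changing the marginals]\label{lem:shadow}
Let \(\kappa_1\in\Pi(\mu,\mu')\) and \(\kappa_2\in\Pi(\nu,\nu')\). The free energies of \((\mu,\nu)\) and \((\mu',\nu')\) differ by at most
\[
\theta\,\sup\mathbb E\,|C(x,y)-C(x',y')|,
\]
where the supremum is over all joint laws with \((x,x')\sim\kappa_1\) and \((y,y')\sim\kappa_2\). In particular, for the quadratic cost, \(\Psi(\theta)\) is \(W_2\)-continuous in the marginals.
\end{lemma}
\begin{proof}
Disintegrate \(\kappa_1,\kappa_2\) into Markov kernels. Their product maps \(\Pi(\mu,\nu)\) into \(\Pi(\mu',\nu')\), and maps \(\mu\otimes\nu\) to \(\mu'\otimes\nu'\). It does not increase relative entropy. Apply it to the minimiser, and then exchange the two pairs. The last assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
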